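# Manipulability of Tests Based on Well-Founded Sets of Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Olszewski and Sandroni (2008) showed that an uninformed expert can pass any test that is unlikely to reject the true process and uses no forecasts about periods still to come. We determine which further forecasts the tester can be shown without changing this conclusion. Outcomes come from a finite set, tests are Borel, and the set of forecasts available at each history is fixed in advance. These sets may be infinite and may reach arbitrarily far into the future. If none of them contains infinitely many forecasts along a single path, then every test that rejects the true process with probability at most $\varepsilon$ can be ignorantly passed with probability arbitrarily close to $1-\varepsilon$. If one of them does, this conclusion fails for every $\varepsilon\in(0,1)$. The same condition is necessary and sufficient for tests that deliver their verdict after the entire path, provided that each period's report concerns continuations of the current history. This extends a theorem of Shmaya (2008).

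## 1. Introduction

A tester, Alice, wants to know whether an expert, Bob, understands the process behind a sequence of outcomes. Bob gives her a theory, which lists a forecast for every conceivable history. Alice uses a test that the true process is likely to pass. Her worry is that an uninformed Bob may draw a theory at random and be almost as likely to pass, whatever the data.

Olszewski and Sandroni (2008), henceforth OS, proved that Bob can always do this if the test is *future-independent*, so that a rejection never relies on forecasts about later periods. A tester who may read the whole theory, on the other hand, can prevent it. Some use of the distant future is therefore necessary, and OS (section 5.4) ask what the right use is.

Many natural requests lie between these two extremes. Alice might ask: "Whenever the first crisis comes, how likely is a second one in the following period?" A complete answer consists of infinitely many forecasts, with no bound on their dates. She may feed them into her test in any way she likes, for instance by taking limits. Does this help her?

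We show that it does not, and we identify the requests that do. Call a set of histories *well-founded* if every infinite path passes through only finitely many of its members. Suppose that, at each history, Alice may use all forecasts about earlier periods together with the forecasts on some further set of histories. Our main result (proposition 1) says that the conclusion of OS holds for all her Borel tests if and only if all these sets are well-founded. The theorem of OS is the case in which the further sets are empty.

Thus, neither the number of forecasts that Alice sees nor their distance in time is decisive. She needs infinitely many forecasts along one scenario. It is enough that she receives them at a single history, even one at which that scenario has already been ruled out.

Proposition 2 gives the same characterization for Borel tests that wait for the entire path, when Bob reports in each period on continuations of the current history.

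Section 2 discusses earlier work. Sections 3 and 4 contain the model, section 5 the main result, and section 6 the extension to asymptotic tests. Section 7 concludes, and section 8 contains the proofs.

## 2. Related literature

### 2.1. Manipulable tests

Foster and Vohra (1998) showed that calibration can be achieved without knowledge of the process. Lehrer (2001), Sandroni (2003), and Vovk and Shafer (2005) treated wider classes of tests. The three general results closest to ours cover the following classes:

- future-independent tests (OS);
- Borel tests that use the entire path and the forecasts made along it (Shmaya (2008)), a result which extends to daily predictions over a finite horizon (see Shmaya (2011));
- acceptance tests, that is, tests that reject each theory on a closed set of paths (Olszewski and Sandroni (2009a, 2009b)).

Our propositions contain the first two results. Section 3.1 gives a test to which proposition 1 applies, and whose manipulability cannot be deduced by passing to a harder test in any of the three classes. We know of no earlier necessary and sufficient condition on the forecasts available to the tester.

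### 2.2. Nonmanipulable tests

Dekel and Feinberg (2006), Shmaya (2008), and Olszewski and Sandroni (2009a) construct nonmanipulable tests that use predictions about the infinite future. Part (c) of proposition 1 is a one-path adaptation of the last of these constructions. Al-Najjar et al. (2010), Sandroni and Shmaya (2013), and Pomatto (2021) obtain nonmanipulability by restricting the permissible theories. We permit all theories.

### 2.3. Sources of the methods

The combination of finite grids of forecasts with a minimax argument is due to OS. Our main addition is lemma 2. It uses the classical fact that one can enter a comeager subset of a product of finite sets by fixing infinitely many finite blocks of coordinates (see Bartoszyński and Judah (1995)). Our selection of the blocks is in the spirit of Pták's (1963) combinatorial lemma. Lemma 4 adapts the capacitability argument of Vovk (2009), including its use of the proof of Lévy's zero-one law by Shafer, Vovk and Takemura (2012). We give the argument in full because we need infinite reports and Borel betting strategies.

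## 3. Basic Set-Up

We use the model of OS. Outcomes belong to a finite set $Y$ with at least two elements. Let $S$ be the set of finite histories, including the null history, and let $\Omega=Y^\infty$ be the set of paths. We write $|s|$ for the length of $s$, $s\preceq u$ if $u$ extends or equals $s$, and $\omega|t$ for the first $t$ outcomes of $\omega$. The cylinder $C(s)$ is the set of paths through $s$. For $B\subseteq S$, let $[B]=\bigcup_{s\in B}C(s)$.

A *theory* is a function $f:S\to\Delta(Y)$, where $f(s)$ is the forecast of the outcome that follows $s$. It determines a probability $P^f$ on $\Omega$. As in OS, the set $F$ of theories carries the product of discrete topologies. Every set that is Borel for pointwise convergence is also Borel in this topology. A set of theories is *determined by* $V\subseteq S$ if membership in it depends only on the restriction $f|V$.

A *test* $T$ assigns to each theory $f$ a set $T(f)\subseteq S$ of histories at which $f$ is rejected. We assume that extensions of rejected histories are rejected, and that each set $\{f:s\in T(f)\}$ is Borel. Alice announces her test first. Bob then selects a theory, and after that the data arrive.

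### 3.1. Example

Let $Y=\{0,1\}$, where 1 stands for a crisis, and identify a forecast with the probability of 1. The question in the introduction asks for the forecasts on
$$V^*=\{0^n1:n\ge0\}.$$
Fix $\varepsilon\in(0,1)$ and $L$ with $2^{-L}\le\varepsilon/2$. Partition $[0,1]$ into $2^L$ intervals, labelled by the histories of length $L$. Let $\theta(f)$ be the label of the interval containing $\limsup_n f(0^n1)$. Let $Q$ be the i.i.d. process in which 1 has probability $2/3$. The test $T^*$ rejects $f$ at the following histories and their extensions:

1. the history $\theta(f)$, if $P^f(C(\theta(f)))\le\varepsilon/2$;
2. every history $s$ with $P^f(C(s))\le(\varepsilon/2)\,Q(C(s))$.

Each clause rejects the true process with probability at most $\varepsilon/2$. The second is an ordinary likelihood test. The first uses a feature of the theory that no finite number of forecasts reveals.

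Say that a test is *harder* than $T^*$ if it rejects every theory on every path on which $T^*$ does. In section 8.3 we show that a harder test from any of the three classes of section 2.1 must reject some true process with probability one. Nevertheless, proposition 1 shows that an uninformed Bob can pass $T^*$ with probability arbitrarily close to $1-\varepsilon$.

## 4. Properties of Empirical Tests

**Definition 1.** *A test $T$ has size at most $\varepsilon$ if $P^f([T(f)])\le\varepsilon$ for every $f\in F$.*

A *random generator of theories* is a Borel probability $\zeta$ on $F$. Write $\zeta_T(s)=\zeta\{f:s\in T(f)\}$.

**Definition 2.** *A test $T$ can be ignorantly passed with probability $1-\alpha$ if there is a random generator $\zeta$ such that $\zeta_T(s)\le\alpha$ for all $s\in S$.*

These two notions are those of OS. The next one describes what Alice may look at.

**Definition 3.** *An information structure $W$ assigns a set $W(s)\subseteq S$ to each history $s$, in such a way that*
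$$\{u:|u|<|s|\}\subseteq W(s),\qquad\text{and}\qquad W(s)\subseteq W(s')\ \text{ whenever } s\preceq s'.$$
*A test $T$ is a $W$-test if, for every $s$, the set $\{f:s\in T(f)\}$ is determined by $W(s)$.*

So Alice has access to all forecasts about earlier periods, and she forgets nothing. The smallest structure is $W_0(s)=\{u:|u|<|s|\}$. A test of size less than one is future-independent exactly when it is a $W_0$-test. For such tests, measurability is automatic.

An *infinite chain* is a sequence of histories $u_0\prec u_1\prec\cdots$, each strictly extending the previous one.

**Definition 4.** *A set of histories is well-founded if it contains no infinite chain. An information structure $W$ is well-founded if every $W(s)$ is well-founded.*

Finite sets are well-founded. So is the set of histories at which a given stopping time stops, even if that time is unbounded or may be infinite. Finite unions of well-founded sets are well-founded. In particular, $T^*$ is a $W$-test for the well-founded structure $W(s)=W_0(s)\cup V^*$.

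The number of members met by a path need not be bounded. For instance, Alice may ask for all forecasts in the $n$ periods after a first crisis at date $n$, for every $n$ at once.

## 5. Main Result

**Proposition 1.** *Let $W$ be an information structure, and let $\varepsilon\in[0,1)$.*

*(a) If $W$ is well-founded, then every $W$-test of size at most $\varepsilon$ can be ignorantly passed with probability $1-\varepsilon-\delta$, for every $\delta\in(0,1-\varepsilon]$.*

*(b) If $W$ is not well-founded and $\varepsilon>0$, then there is a $W$-test $T$ of size at most $\varepsilon$ such that, for every random generator $\zeta$,*
$$\sup_{s\in S}\zeta_T(s)\ \ge\ \varepsilon+\tfrac1{10}\min\{\varepsilon,1-\varepsilon\}.$$

*(c) If $\varepsilon>0$ and some $W(s)$ contains an infinite chain of extensions of $s$, then the test in (b) can be chosen so that the supremum equals one for every $\zeta$.*

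Part (a) with $W=W_0$ is proposition 1 of OS. Parts (a) and (b) together identify all the information structures to which that proposition extends. Part (c) says that Alice does much better if she receives a chain while its scenario is still possible.

### 5.1. Proposition 1 as a statement about contracts

OS also interpret a test as a contract. Bob receives a reward $r$ for his theory and suffers a penalty $M$ if it is ever rejected, where $0<r<M$. An uninformed Bob evaluates the contract at the worst possible data. Say that $T$ *screens* if an informed Bob gains from the contract and an uninformed Bob loses, in the sense that
$$M\sup_f P^f([T(f)])\ <\ r\ <\ M\inf_\zeta\sup_s\zeta_T(s).$$

**Proposition 1′.** *Fix $0<r<M$. Some $W$-test screens if and only if $W$ is not well-founded.*

Part (a) rules out screening when $W$ is well-founded. Otherwise, apply part (b) with $\varepsilon$ slightly below $r/M$.

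### 5.2. Remarks on the assumptions

#### 5.2.1. The true theory is likely to pass

OS observe that, for future-independent tests, it is enough that an informed expert can pass by announcing *some* theory. This weakening is not available in part (a).

To see this, let $Y=\{0,1\}$. Reject $f$ at $0^n1$ unless the set $\{k:f(0^k1)>1/2\}$ has a largest element and this element is at least $n$. The test uses only the forecasts on $V^*$. An informed expert passes with probability as close to one as he wishes, by choosing the largest element high enough. But every theory is rejected at $0^n1$ for all large $n$, so $\zeta_T(0^n1)\to1$ for every $\zeta$.

#### 5.2.2. The sets of forecasts are fixed in advance

Part (a) tolerates some adaptivity. Fix a countable list of well-founded sets. At each history, let Alice inspect the forecasts on finitely many of them, one after another, making her choices and her decision by Borel rules applied to what she has seen. The event that she rejects at $s$ is then a countable union of Borel sets, each determined by a well-founded set. Lemma 3 covers such events. We make no claim about choices from an uncountable list.

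#### 5.2.3. The test is Borel

A well-founded set can carry infinitely many forecasts, so measurability is now a real assumption. The proof uses it through the fact that Borel sets have the Baire property.

### 5.3. Intuition

The minimax argument needs a compact set of theories with two properties. Every process must be close in total variation to a theory in the set. And, within the set, every rejection must be verifiable from finitely many forecasts. For a future-independent test, a grid has both properties. For $T^*$, it lacks the second.

Bob restores the second property by settling Alice's infinite questions himself. A Borel set agrees with an open set outside a meager set. Bob can avoid the meager set by inserting prescribed forecasts on infinitely many finite blocks of histories, and he can place these blocks as late as he likes.

The prescribed forecasts may be badly wrong, so it matters whether the data reach the blocks. Within a well-founded set, each path misses all sufficiently late blocks. Hence, under any process, late blocks are unlikely to be reached, and altering them barely changes the process. If the set contains an infinite chain, a single path can run through every block, and the argument breaks down.

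Part (b) exploits this. Under some theories, the data may follow the chain forever, so Alice never uses the part of her error allowance reserved for departures from it. Finitely many forecasts do not tell her how much will go unused, but the whole chain does. She can then spend the remainder at the history where she sees the chain.

### 5.4. Future research

The constant in part (b) is not meant to be optimal. For a given structure that is not well-founded, it would be interesting to find the largest rejection probability that Alice can force. Part (c) settles this only when she sees a chain of continuations of the current history. We have also not treated a tester who secretly draws her information structure at random.

## 6. Asymptotic tests

Calibration and many other tests give their verdict only after the entire path. An *asymptotic test* is a Borel set $R\subseteq F\times\Omega$, where $(f,\omega)\in R$ means that $f$ is rejected on $\omega$. It has size at most $\varepsilon$ if $P^f\{\omega:(f,\omega)\in R\}\le\varepsilon$ for all $f$. Write $\zeta_R(\omega)=\zeta\{f:(f,\omega)\in R\}$.

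Definition 3 is not suitable here, because even $W_0$ discloses the whole theory in the limit. Instead, let Bob report in each period on contingencies that are still possible.

**Definition 5.** *An agenda $A$ assigns to each history $s$ a set $A(s)\subseteq\{u:s\preceq u\}$ that contains $s$. An asymptotic test $R$ is an $A$-test if, for every path $\omega$, the set $\{f:(f,\omega)\in R\}$ is determined by $\bigcup_t A(\omega|t)$.*

**Proposition 2.** *Let $A$ be an agenda, and let $\varepsilon\in[0,1)$.*

*(a) Suppose that every $A(s)$ is well-founded. For every $A$-test $R$ of size at most $\varepsilon$ and every $\delta>0$, there is a random generator $\zeta$ such that $\zeta_R(\omega)\le\varepsilon+\delta$ for all $\omega$.*

*(b) If some $A(s)$ is not well-founded and $\varepsilon>0$, then there is an $A$-test $R$ of size at most $\varepsilon$ such that $\sup_\omega\zeta_R(\omega)=1$ for every $\zeta$.*

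The agenda $A(s)=\{s\}$ gives the theorem of Shmaya (2008). Agendas with finite sets give its extension to finite horizons. Part (a) also allows Alice to request, in every period, the forecasts at any finite number of future stopping times.

## 7. Conclusion

The impossibility theorem of OS does not depend on keeping the distant future out of the test. Alice may use infinitely many forecasts about it, through any Borel rule, and still be unable to screen an uninformed expert. When the available forecasts are fixed in advance, screening becomes possible exactly when, at some history, she has infinitely many of them along one path.

## 8. Proofs

Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$. Fix $\eta>0$. For each $t\ge0$, choose a finite set $G_t\subset\Delta(Y)$ of forecasts with full support, such that every forecast is within $\eta2^{-t-1}$ of a member of $G_t$. For $V\subseteq S$, let
$$X_V=\prod_{u\in V}G_{|u|},\qquad \bar F=X_S.$$
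These spaces are compact and metrizable, and $\bar F$ is a closed subspace of $F$. For subsets of $\bar F$, "determined by $V$" is understood relative to $\bar F$.

**Lemma 1.** *Let $f,g\in F$ and $B\subseteq S$. If $\|f(u)-g(u)\|\le\eta2^{-|u|-1}$ for all $u\notin B$, then $\|P^f-P^g\|\le\eta+P^g([B])$.*

**Proof:** Generate paths with laws $P^f$ and $P^g$ period by period, using a maximal coupling of the two forecasts for as long as the paths agree. The probability that they first separate in period $t$, at a history outside $B$, is at most $\eta2^{-t-1}$. If they first separate at a history in $B$, then the path generated by $g$ belongs to $[B]$. So they differ with probability at most $\eta+P^g([B])$. ■

The next lemma is the main step.

**Lemma 2.** *Let $E_1,E_2,\dots$ be Borel subsets of $\bar F$, where $E_i$ is determined by a well-founded set $V_i$. There is a compact set $K\subseteq\bar F$ such that:*

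1. *each $E_i\cap K$ is open in $K$;*
2. *for every $g\in F$ there is $f\in K$ with $\|P^f-P^g\|\le2\eta$.*

**Proof:** *Step 1: reduction to dense open sets.* We can write $E_i=\{f\in\bar F:f|V_i\in E_i'\}$. The set $E_i'\subseteq X_{V_i}$ is a section of $E_i$, so it is Borel and has the Baire property. Hence there are an open set $O_i$ and dense open sets $U_{i,1},U_{i,2},\dots$ in $X_{V_i}$ such that $E_i'$ and $O_i$ coincide on $\bigcap_kU_{i,k}$.

List the pairs $(V_i,U_{i,k})$ in one sequence $(V^m,U^m)$, $m\ge1$. Property 1 holds as soon as
$$f|V^m\in U^m\qquad\text{for all }f\in K\text{ and all }m,\tag{8.1}$$
because then $E_i\cap K=\{f\in K:f|V_i\in O_i\}$.

*Step 2: patches.* Fix $m$ and $n$. We claim that there are $n'>n$ and an assignment $x$ of grid forecasts to the finite set
$$B=\{u\in V^m:n\le|u|<n'\}$$
such that every point of $X_{V^m}$ that agrees with $x$ on $B$ lies in $U^m$. We call $(B,x)$ an *$m$-patch* occupying the lengths $[n,n')$. The set $B$ may be empty.

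Let $a_1,\dots,a_k$ be all assignments of grid forecasts to the finite set $\{u\in V^m:|u|<n\}$. Begin with $n'=n+1$ and any $x$, and treat $j=1,\dots,k$ in turn. The points that agree with $a_j$ and with the current $x$ form a nonempty open set. This set meets the dense open set $U^m$. So we can increase $n'$ and extend $x$ until all points that agree with $a_j$ and $x$ lie in $U^m$. Later extensions preserve this property, and the claim follows.

*Step 3: finitely many patches for each $m$.* We proceed by induction on $m$. Take $n$ larger than all lengths occupied by the patches kept at earlier stages. By repeated use of step 2, construct $m$-patches $(B_{m,j},x_{m,j})$, $j\ge1$, that occupy successive disjoint intervals of lengths, starting from $n$.

The sets $B_{m,j}$ are disjoint subsets of the well-founded set $V^m$. So every path belongs to $[B_{m,j}]$ for only finitely many $j$. By bounded convergence, $Q([B_{m,j}])\to0$ as $j\to\infty$, for every $Q\in\Delta(\Omega)$. Therefore the sets
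$$\{Q\in\Delta(\Omega):Q([B_{m,j}])<\eta2^{-m}\},\qquad j\ge1,$$
cover $\Delta(\Omega)$. They are weakly open, because each $[B_{m,j}]$ is clopen. Since $\Delta(\Omega)$ is weakly compact, those with $j\le J_m$ already cover it, for some finite $J_m$. Keep these $J_m$ patches and discard the others.

The sets $B_{m,j}$ kept at all stages are pairwise disjoint.

*Step 4: the set $K$.* Define
$$K=\bigcap_{m\ge1}\ \bigcup_{j\le J_m}\{f\in\bar F:f|B_{m,j}=x_{m,j}\}.$$
This is an intersection of clopen subsets of $\bar F$, so it is compact. It satisfies (8.1) by the definition of a patch.

Given $g\in F$, choose for each $m$ an index $j(m)\le J_m$ with $P^g([B_{m,j(m)}])<\eta2^{-m}$. Let $f$ equal $x_{m,j(m)}$ on $B_{m,j(m)}$, for every $m$. At every other history $u$, let $f(u)$ be a point of $G_{|u|}$ nearest to $g(u)$. Then $f\in K$. Lemma 1, with $B=\bigcup_mB_{m,j(m)}$, gives $\|P^f-P^g\|\le2\eta$. ■

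**Lemma 3.** *For each $s\in S$, let $E_s\subseteq\bar F$ be a countable union of Borel sets, each determined by a well-founded set. Suppose that $E_s\subseteq E_{s'}$ whenever $s\preceq s'$, and that*
$$P^f\big([\{s:f\in E_s\}]\big)\le\alpha\qquad\text{for all }f\in\bar F.$$
*Then there is a Borel probability $\zeta$ on $\bar F$ such that $\zeta(E_s)\le\alpha+2\eta$ for all $s$.*

**Proof:** Apply lemma 2 to the countably many Borel sets that make up the sets $E_s$. Each $E_s\cap K$ is then open in $K$.

Fix $n$, and consider the following zero-sum game. Nature chooses $s\in Y^n$, Bob chooses $f\in K$, and Bob loses one unit if $f\in E_s$. His strategies yield only finitely many payoff vectors, so this is a finite game. Every mixed strategy of Nature is the law of the first $n$ outcomes under some $P^g$. If Bob responds with the theory $f$ from lemma 2, his expected loss is at most
$$P^g\big([\{s:f\in E_s\}]\big)\le\alpha+2\eta.$$
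By the minimax theorem, there is $\zeta_n\in\Delta(K)$ with $\zeta_n(E_s)\le\alpha+2\eta$ whenever $|s|=n$. By monotonicity, the bound holds whenever $|s|\le n$.

A subsequence of $(\zeta_n)$ converges weakly to some $\zeta\in\Delta(K)$. Since $E_s\cap K$ is open in $K$, the portmanteau theorem gives $\zeta(E_s)\le\alpha+2\eta$ for every $s$. ■

### 8.1. Proof of proposition 1

**Part (a).** Take $\eta=\delta/2$, and apply lemma 3 to the sets $E_s=\{f\in\bar F:s\in T(f)\}$, with $\alpha=\varepsilon$.

**Notation for parts (b) and (c).** Suppose that $W(s^*)$ contains an infinite chain $u_0\prec u_1\prec\cdots$, and let $\omega^*$ be the path through it. For each $i$, choose a one-period extension $d_i$ of $u_i$ that is not on $\omega^*$. The cylinders $C(d_i)$ are disjoint. Given a theory $f$, let $q_i$ be the probability that $f(u_i)$ assigns to the last outcome of $d_i$, and put
$$\pi_i=q_i\prod_{j<i}(1-q_j).$$
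The numbers $\pi_i$ depend only on the forecasts on the chain, and $\sum_i\pi_i\le1$. A path through $d_i$ passes through $u_0,\dots,u_i$ and avoids $d_0,\dots,d_{i-1}$. Hence
$$P^f(C(d_i))\le P^f(C(u_0))\,\pi_i.\tag{8.2}$$

**Part (c).** Here we may assume that $s^*\preceq u_0$. Reject $f$ at $d_i$ and its extensions if and only if $\sum_{j\ge i}\pi_j\le\varepsilon$. This is a $W$-test, because $W(d_i)\supseteq W(s^*)$.

For each $f$, the rejected indices form a nonempty tail $\{i:i\ge i_0\}$. By (8.2), the test rejects $f$ with $P^f$-probability at most $\sum_{j\ge i_0}\pi_j\le\varepsilon$. Since every theory is rejected at $d_i$ for all large $i$, we have $\zeta_T(d_i)\to1$ for every $\zeta$.

**Part (b).** By the monotonicity of $W$, we may replace $s^*$ by any extension. So we may assume that $s^*$ is not on $\omega^*$. After deleting finitely many terms of the chain and lengthening $s^*$, we may also assume that $|s^*|=|u_0|$. Define the $\pi_i$ for this chain, and put
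$$a=P^f(C(s^*)),\qquad b=P^f(C(u_0)),\qquad m_i=\sum_{j<i}\pi_j,\qquad m=\sum_j\pi_j.$$
Then $a+b\le1$. Let $\kappa=\frac12\min\{\varepsilon,1-\varepsilon\}$. Define rejection rates by
$$
(h^*,\,h_i)=
\begin{cases}
\big(\varepsilon-\kappa,\ \ \varepsilon+\tfrac32\kappa\big)&\text{if }a>2b,\\[2pt]
\big(\varepsilon+\kappa(1-m),\ \ \varepsilon+\kappa(m_i-\tfrac12)\big)&\text{if }a\le2b.
\end{cases}
$$
All these numbers lie in $[0,1]$. In both cases,
$$\lim_{i\to\infty}(h^*+h_i)=2\varepsilon+\kappa/2.\tag{8.3}$$

*The test.* Choose $L$ so that $N=|Y|^L\ge20/\kappa$. Rank the $N$ extensions of $s^*$ by $L$ periods according to their conditional probabilities, computed as products of the forecasts of $f$. Break ties in a fixed order. Reject the $\lfloor Nh^*\rfloor$ least likely of them. In the same way, for every $i$, reject the $\lfloor Nh_i\rfloor$ least likely extensions of $d_i$ by $L$ periods. Reject all extensions of rejected histories, and nothing else.

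These rules are Borel in $f$. A rejection after $d_i$ uses only forecasts at shorter histories. A rejection after $s^*$ also uses $m$, which is determined by $W(s^*)$. So this is a $W$-test.

*Its size.* The $\lfloor Nh\rfloor$ least likely of $N$ alternatives have total probability at most $h$. By (8.2),
$$P^f([T(f)])\le ah^*+b\sum_i\pi_ih_i.$$
If $a>2b$, the right-hand side is at most $(a+b)\varepsilon-\kappa(a-\frac32b)\le\varepsilon$.

Suppose that $a\le2b$. Since $\sum_i\pi_im_i\le m^2/2\le m/2$, we have $\sum_i\pi_ih_i\le\varepsilon m$. So the right-hand side is at most
$$a\varepsilon+a\kappa(1-m)+b\varepsilon m=(a+b)\varepsilon-(1-m)(b\varepsilon-a\kappa).$$
This is at most $\varepsilon$, because $a\kappa\le 2b\cdot\varepsilon/2$.

*The uninformed expert.* Fix $\zeta$ and $i$. The average of $\zeta_T$ over the $2N$ extensions of $s^*$ and $d_i$ by $L$ periods is at least
$$\frac12\int(h^*+h_i)\,d\zeta-\frac1N.$$
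Let $i\to\infty$. By (8.3) and bounded convergence,
$$\sup_s\zeta_T(s)\ge\varepsilon+\frac\kappa4-\frac\kappa{20}=\varepsilon+\frac1{10}\min\{\varepsilon,1-\varepsilon\}.\qquad\blacksquare$$

### 8.2. Proof of proposition 2

For part (b), take an infinite chain in some $A(s^*)$, and use the test from part (c) of proposition 1. Every path on which that test can reject passes through $s^*$, so the test is an $A$-test.

For part (a), we cover $R$ by a test that rejects in finite time. We use the following result of Choquet (see Kechris (1995), theorem 30.13).

**Capacitability theorem.** *Let $c$ be a monotone function from all subsets of a compact metrizable space to $[0,1]$. Suppose that $c$ is continuous along increasing sequences of arbitrary sets and along decreasing sequences of compact sets. Then $c(B)=\sup\{c(K):K\subseteq B,\ K\text{ compact}\}$ for every analytic set $B$.*

*Records.* Let $A^-(s)=\bigcup_{r\prec s}A(r)$ and $D(s)=A(s)\setminus A^-(s)$. Thus $D(s)$ is the set of histories newly reported on at $s$. We have $u\in D(s)$ exactly when $s$ is the shortest prefix of $u$ such that $u\in A(s)$. So the sets $D(s)$ are pairwise disjoint.

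A *position* at time $t$ is a pair $h=(s,x)$ with $|s|=t$ and $x\in X_{A^-(s)}$. These pairs form a compact metrizable space $H_t$, and $H_0$ has a single point $h_0$. A report $z\in X_{D(s)}$ and an outcome $y$ lead from $h$ to the position $(h,z,y)=(sy,\,x\cup z)$. Since $s\in A(s)$, the pair $(h,z)$ specifies a forecast $p_{h,z}$ at $s$. Each position determines all earlier ones.

A *record* is an infinite sequence of successive positions. The set $\Pi$ of records is closed in $\prod_tH_t$, so it is compact and metrizable. Define the continuous map $\rho:\bar F\times\Omega\to\Pi$ by
$$\rho(f,\omega)_t=\big(\omega|t,\ f|A^-(\omega|t)\big).$$
Let $\mu_f$ be the law of $\rho(f,\cdot)$ under $P^f$. The map $f\mapsto\mu_f$ is weakly continuous, because $f\mapsto P^f$ is weakly continuous and $\rho$ is continuous.

*Capital processes.* A *capital process* is a Borel function $Z:\bigcup_tH_t\to[0,\infty]$ such that
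$$\sum_{y\in Y}p_{h,z}(y)\,Z(h,z,y)\le Z(h)\qquad\text{for all }h\text{ and }z.$$
It *covers* $B\subseteq\Pi$ if it takes a value of at least 1 at some time along every record in $B$. Let
$$c(B)=\inf\{Z(h_0):Z\text{ covers }B\}\in[0,1].$$
Under each $\mu_f$, a capital process with $Z(h_0)<\infty$ is a nonnegative supermartingale. By the maximal inequality,
$$\mu_f(Z\ge1\text{ at some time})\le Z(h_0).\tag{8.4}$$

**Lemma 4.** *If $R$ is an $A$-test of size at most $\varepsilon$, then $B_R=\rho\big(R\cap(\bar F\times\Omega)\big)$ satisfies $c(B_R)\le\varepsilon$.*

**Proof:** The function $c$ is monotone. We verify the two continuity conditions.

*Step 1: increasing sequences.* Let $B_n\uparrow B$ and $\alpha=\sup_nc(B_n)$. Take a capital process that covers $B_n$ and starts from at most $\alpha+1/n$. Freeze it when it first reaches 1, truncate it at 1, and add $1/n$. The result $Z^n$ is a positive, finite capital process with $Z^n(h_0)\le\alpha+2/n$. Along every record in $B_n$, it is at least 1 at all large times.

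Put $U^m=\inf_{n\ge m}Z^n$ and $U=\sup_mU^m$. Countable infima and increasing limits of capital processes are capital processes. So $U$ is one, and $U(h_0)\le\alpha$.

Fix $\beta\in(0,1)$. For each $m\ge1$, define a process $N^m$ that starts from 1 and repeats the following cycle.

1. Stay constant until the first position, possibly the current one, at which $U^m<\beta$.
2. At that position, take the least $n\ge m$ with $Z^n<\beta$.
3. Change in proportion to $Z^n$ until $Z^n\ge1$.

Each step either keeps $N^m$ constant or follows a positive multiple of a capital process, and all choices are Borel functions of the position. So $N^m$ is a capital process. Every completed cycle multiplies it by at least $1/\beta$.

Consider a record in $B_m$. If $U^m\ge\beta$ at some time, then $U/\beta\ge1$ at that time. Otherwise, $N^m$ never waits in the first stage of a cycle. Each cycle is completed, because the record belongs to $B_n$ for all $n\ge m$. So $N^m$ is unbounded along the record. It follows that the capital process
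$$\frac U\beta+(1-\beta)\sum_{m\ge1}2^{-m}N^m$$
covers $B$. It starts from at most $\alpha/\beta+1-\beta$. Letting $\beta\uparrow1$ gives $c(B)\le\alpha$, as required.

*Step 2: decreasing compact sequences.* Let $K_n\downarrow K$ be compact subsets of $\Pi$. Let $J_n\subseteq H_n$ be the compact set of time-$n$ positions of records in $K_n$. Let $L_n$ be the set of records whose time-$n$ position lies in $J_n$. The sets $L_n$ are closed and decreasing, and $K_n\subseteq L_n$. A record in $\bigcap_nL_n$ is a limit of records taken from $K_1,K_2,\dots$, so $\bigcap_nL_n=K$.

Fix $n$. Let $Z$ be the indicator of $J_n$ on $H_n$, and keep it constant after time $n$. At earlier times, define it backwards by
$$Z(h)=\max_z\sum_yp_{h,z}(y)\,Z(h,z,y).$$
The report spaces are compact. By induction, $Z$ is upper semicontinuous on each $H_t$, and the maxima are attained. Thus $Z$ is a capital process that covers $K_n$.

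Choose a maximizing report at the null history. Given this choice, choose one at each history of length one, and continue up to length $n-1$. Since the sets $D(s)$ are disjoint, all these reports are restrictions of a single theory $f_n\in\bar F$. For this theory,
$$c(K_n)\le Z(h_0)=\mu_{f_n}(L_n).$$

Pass to a subsequence along which $f_n\to f\in\bar F$. For every $k$, the portmanteau theorem gives
$$\lim_nc(K_n)\le\limsup_n\mu_{f_n}(L_k)\le\mu_f(L_k).$$
Letting $k\to\infty$ and using (8.4), we obtain
$$\lim_nc(K_n)\le\mu_f(K)\le c(K).$$
This proves the second continuity condition. Applied to a constant sequence, it also shows that every compact $K$ satisfies $c(K)=\mu_f(K)$ for some $f\in\bar F$.

*Step 3: conclusion.* The set $B_R$ is a continuous image of a Borel set, so it is analytic. Since $R$ is an $A$-test, $\rho(f,\omega)\in B_R$ implies $(f,\omega)\in R$. Hence $\mu_f(K)\le\varepsilon$ for every compact $K\subseteq B_R$ and every $f\in\bar F$. By step 2, $c(K)\le\varepsilon$. The capacitability theorem gives $c(B_R)\le\varepsilon$. ■

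**Proof of proposition 2(a):** Take $\eta=\delta/3$. By lemma 4, some capital process $Z$ with $Z(h_0)\le\varepsilon+\eta$ covers $B_R$. Let
$$E_s=\big\{f\in\bar F:Z\big(r,\,f|A^-(r)\big)\ge1\text{ for some }r\preceq s\big\}.$$
This Borel set is determined by $A^-(s)$, which is a finite union of well-founded sets. By (8.4), lemma 3 applies with $\alpha=\varepsilon+\eta$. It yields a probability $\zeta$ on $\bar F$ with $\zeta(E_s)\le\varepsilon+\delta$ for all $s$.

If $f\in\bar F$ and $(f,\omega)\in R$, then $f\in E_{\omega|t}$ for some $t$. These sets increase with $t$, so
$$\zeta_R(\omega)\le\lim_t\zeta(E_{\omega|t})\le\varepsilon+\delta.\qquad\blacksquare$$

### 8.3. Proof of the claim in section 3.1

Call a theory *initially fair* if it forecasts $1/2$ at all histories of length less than $L$. The test $T^*$ rejects an initially fair theory $f$ on all of $C(\theta(f))$. Moreover, $\theta(f)$ can be given any value by changing only forecasts on $V^*$ beyond any prescribed length.

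*Future-independent tests.* Let $T$ be future-independent and harder than $T^*$. List the histories of length $L$ as $v_1,\dots,v_{2^L}$. Take an initially fair theory with $\theta=v_1$. By compactness, finitely many histories at which $T$ rejects it cover $C(v_1)$. These rejections are unaffected by changes to sufficiently late forecasts. Use such changes to obtain $\theta=v_2$, and continue in the same way. After $2^L$ steps, we have a theory that $T$ rejects on every path.

*Tests with finite horizons.* Let $R$ be an $A$-test harder than $T^*$, where every $A(s)$ is finite. Along a path $\omega\ne0^\infty$, only finitely many forecasts on $V^*$ are reported. So some initially fair theory $g$ makes the same reports along $\omega$ as the fair coin and has $\theta(g)=\omega|L$. The test $R$ rejects $g$ on $\omega$, and therefore also rejects the fair coin on $\omega$. Thus the fair coin is rejected with probability one.

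*Acceptance tests.* The second clause of $T^*$ rejects the fair coin after any history followed by sufficiently many 1s. So $T^*$ rejects the fair coin on a dense set of paths, and the only closed set containing this set is $\Omega$. ■

## References

[1] Al-Najjar, N., A. Sandroni, R. Smorodinsky and J. Weinstein (2010) "Testing Theories with Learnable and Predictive Representations," *Journal of Economic Theory*, **145**, 2203-2217.

[2] Bartoszyński, T. and H. Judah (1995): *Set Theory: On the Structure of the Real Line*, A K Peters.

[3] Dekel, E. and Y. Feinberg (2006) "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, **73**, 893-906.

[4] Foster, D. and R. Vohra (1998) "Asymptotic Calibration," *Biometrika*, **85**, 379-390.

[5] Kechris, A. (1995): *Classical Descriptive Set Theory*, Springer.

[6] Lehrer, E. (2001) "Any Inspection Is Manipulable," *Econometrica*, **69**, 1333-1347.

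[7] Olszewski, W. and A. Sandroni (2008) "Manipulability of Future-Independent Tests," *Econometrica*, **76**, 1437-1466.

[8] Olszewski, W. and A. Sandroni (2009a) "A Nonmanipulable Test," *Annals of Statistics*, **37**, 1013-1039.

[9] Olszewski, W. and A. Sandroni (2009b) "Strategic Manipulation of Empirical Tests," *Mathematics of Operations Research*, **34**, 57-70.

[10] Pomatto, L. (2021) "Testable Forecasts," *Theoretical Economics*, **16**, 129-160.

[11] Pták, V. (1963) "A Combinatorial Lemma on the Existence of Convex Means and Its Application to Weak Compactness," *Proceedings of Symposia in Pure Mathematics*, **7**, 437-450.

[12] Sandroni, A. (2003) "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, **32**, 151-159.

[13] Sandroni, A. and E. Shmaya (2013) "A Prequential Test for Exchangeable Theories," arXiv:1305.4421.

[14] Shafer, G., V. Vovk and A. Takemura (2012) "Lévy's Zero-One Law in Game-Theoretic Probability," *Journal of Theoretical Probability*, **25**, 1-24.

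[15] Shmaya, E. (2008) "Many Inspections Are Manipulable," *Theoretical Economics*, **3**, 367-382.

[16] Shmaya, E. (2011) "The Determinacy of Infinite Games with Eventual Perfect Monitoring," *Proceedings of the American Mathematical Society*, **139**, 3665-3678.

[17] Vovk, V. (2009) "Prequential Probability: Game-Theoretic = Measure Theoretic," arXiv:0905.1673.

[18] Vovk, V. and G. Shafer (2005) "Good Randomized Sequential Probability Forecasting Is Always Possible," *Journal of the Royal Statistical Society Series B*, **67**, 747-763.
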